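# Exact entropy conditions in the uniform central limit theorem for absolutely regular martingale differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider martingale differences in $C(X)$, $X$ a compact metric space, whose increments divided by the distance have tails of order $\exp(-ct^q)$. For every $q>0$ and every rate of absolute regularity ($\beta$-mixing), we determine exactly which bounds on the metric entropy $H$ guarantee tightness of the normalized sums.

For the rate $m^{-b}$, the critical power of $H$ in the entropy integral is $\max(1/2,\ 1/q,\ 1/2+1/q-b/2)$. If $0<b<\min(1,2/q)$, then on any given compact space all such sums are tight if and only if $\epsilon H(\epsilon)^{1/2+1/q-b/2}\to0$. We also find all the rates for which the entropy condition of the independent case remains sufficient.

## 1. Notations. Statement of problem.

We use the following objects.

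**A.** $(X,d)$ is a compact metric space of diameter at most 1. Its entropy $H(X,\epsilon)$ is the natural logarithm of the least number of closed $\epsilon$-balls covering $X$. An *entropy bound* is a non-increasing function $h:(0,1]\to[1,\infty)$.

**B.** A number $q\in(0,\infty)$ is fixed. We write $|\zeta|_p=({\bf E}|\zeta|^p)^{1/p}$ and
$$\|\zeta\|_{(q)}=\sup_{p\ge2}p^{-1/q}|\zeta|_p,\qquad \alpha=\max(1/2,1/q),\qquad \gamma=\min(1/2,1/q).$$

**C.** For a sequence $(\xi_i)$, the coefficient $\beta(m)$ is the supremum over $k$ of the total variation distance $\sup_E|Q(E)-Q'(E)|$. Here $Q$ is the joint law of $(\xi_i)_{i\le k}$ and $(\xi_i)_{i\ge k+m}$, and $Q'$ is the product of their laws. A *rate* is a non-increasing positive sequence $v$ with $v(1)=1$ and $v(m)\to0$.

**D.** The class $\mathcal M(X,q,v)$ consists of the sequences of $C(X)$-valued random elements $\xi_1,\xi_2,\dots$ such that:

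- the sequences $(\xi_i(x))_i$, $x\in X$, are martingale differences for a common filtration;
- $\sup_i|\xi_i(x_0)|_2<\infty$ for some $x_0\in X$;
- for some constant $K$ and all $i,x,y,m$,
$$\|\xi_i(x)-\xi_i(y)\|_{(q)}\le K\,d(x,y),\qquad \beta(m)\le K\,v(m). \tag{1.1}$$

Put $\eta_n=n^{-1/2}\sum_{i=1}^n\xi_i$.

**Definition 1.1.** We write $X\in{\rm CLT}(q,v)$ if, for every sequence in $\mathcal M(X,q,v)$, the laws of $\eta_n$ are tight in $C(X)$.

A strictly stationary sequence in this class is ergodic, so the finite-dimensional laws of $\eta_n$ have Gaussian limits [9]. For such sequences tightness is the same as the central limit theorem (CLT) in $C(X)$, with a possibly degenerate limit.

Without any mixing assumption, Sirota [16, Theorem 2.2] obtains tightness from
$$\int_0^1H^{1/2+1/q}(X,\epsilon)\,d\epsilon<\infty. \tag{1.2}$$
The remark after that theorem points out the gap between (1.2) and the independent case, and leaves the correct power of $H$ open. The power in the independent case is $\alpha$. The value $1/q$ quoted in [16] applies for $q\le2$.

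**Our problem is to find exactly how much of this gap is closed by a given mixing rate.**

Theorems 2.1 and 3.1 give a necessary and sufficient condition on $h$ for all spaces with $H\le h$ to belong to ${\rm CLT}(q,v)$. They cover every $q$ and every rate. For $v(m)=m^{-b}$ the condition is as follows.

| Range | Condition |
|---|---|
| $0<b<\min(1,2/q)$ | $\epsilon\,h(\epsilon)^{1/2+1/q-b/2}\to0$ as $\epsilon\to0$ |
| $b\ge\min(1,2/q)$, $(q,b)\ne(2,1)$ | $\int_0^1h^\alpha\,d\epsilon<\infty$ |
| $q=2$, $b=1$ | $\sqrt{\ln m}\int_{\{h\ge m\}}\sqrt h\,d\epsilon\to0$ as $m\to\infty$ |

The first condition involves no integral. Applied to $H$, it is necessary and sufficient for each individual space (Theorem 3.2). Letting $b\to0$ shows that the power in (1.2) cannot be lowered, even for stationary absolutely regular sequences.

For independent summands see [10, 11], and see [4] for sharp finite-dimensional bounds. The uniform martingale CLTs of [1, 13, 14] use conditional variances, brackets or uniform entropy, whereas (1.1) involves only unconditional norms.

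Empirical processes of absolutely regular sequences are studied by bracketing in [6] for summable coefficients, and in [5] also for non-summable ones. These works do not assume the martingale property, and in the non-summable case the bounds of [5] grow with $n$. We know of no earlier determination of the entropy condition for the class (1.1).

Several of our tools have older sources. Decoupling of blocks goes back to Berbee [2], and block lengths that depend on the level of the chain are used in [6, 5]. Our counterexamples multiply fresh signs by a persistent random amplitude, as do the one-dimensional large deviation examples of [12, 7]. Trees of independent variables are a standard device for lower bounds on suprema [11]. The additional ingredient is Lemma 2.3, which decouples blocks of all lengths at once.

Below, $C$ and $c$ are positive constants. They may depend on the fixed data, but not on $n$, $p$, a block length or a level of a chain.

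## 2. Sufficient conditions in entropy terms.

Let $\mathbb D=\{1,2,4,\dots\}$. The letter $\ell$ always denotes an element of $\mathbb D$. Put
$$\phi_L(s)=\sqrt{L\min(L,s)}\;s^{1/q}\quad(L>0,\ s\ge0),$$
$$\mu_n(\ell)=\frac{n\,v(\ell)}{\ell},\qquad M_n=\max\{\ell:\mu_n(\ell)\ge1\}.$$
Then $\mu_n(2\ell)\le\mu_n(\ell)/2$, $M_n\to\infty$ and $M_n/n\le v(M_n)\to0$.

A *list* is a finite family of entries $(\ell_j,s_j)$, where the $s_j$ are positive integers. Its *cost* is $\sum s_j$ and its *value* is $\sum\phi_{\ell_j}(s_j)$. For a given $n$, it is *admissible* if each length $\ell$ occurs at most $\mu_n(\ell)$ times. For $p\ge1$ define
$$W_n(p)=\text{the largest value of an admissible list of cost at most }p. \tag{2.1}$$

Informally, the rate $v$ leaves room for about $\mu_n(\ell)$ strongly dependent blocks of length $\ell$ among $n$ terms. The sum over one such block can reach the order $\phi_\ell(s)$ with probability $e^{-s}$.

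We often use the following fact. For at most $k$ non-negative numbers with sum at most $S$,
$$\sum_js_j^{\,a}\le k^{(1-a)_+}S^a,\qquad a>0. \tag{2.2}$$

**Lemma 2.1.**

(a) *For at most $k$ non-negative numbers with sum at most $S$, where $k>0$ is real, $\sum_j\phi_\ell(s_j)\le k^{-\gamma}\phi_{k\ell}(S)$.*

(b) *$W_n(2p)\le CW_n(p)$.*

(c) *$W_n(p)\le\sqrt{M_n}\,p^{1+1/q}$, so $W_n(p)=o(\sqrt n)$ for fixed $p$. For fixed $n$, $W_n(p)=O(p^{1/q})$.*

(d) *For every $n$ and integer $p\ge1$ there are numbers $g_\ell\ge0$, $\ell\le M_n$, with $\sum\mu_n(\ell)g_\ell\le2W_n(p)$ and the following property. Every list of cost at most $p$ with lengths at most $M_n$, admissible or not, has value at most $2W_n(p)+\sum_jg_{\ell_j}$.*

**Proof.** (a) By (2.2), the sum is at most $k^{1-\gamma}\ell S^{1/q}$ and at most $k^{1/2-\gamma}\sqrt\ell\,S^{1/2+1/q}$.

(b) By iteration it suffices to treat integer $p$. In a list of cost at most $2p$, replace $s_j$ by $\min(s_j,p)$. The value drops by a factor of at most $2^{1/2+1/q}$. Cut the new list greedily into consecutive parts of cost at most $p$. Two consecutive parts together cost more than $p$, so there are at most three parts.

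(c) Use $\phi_\ell(s)\le\sqrt\ell\,s^{1+1/q}$ and $\phi_\ell(s)\le\ell s^{1/q}$, respectively.

(d) Put $W=W_n(p)$ and $\lambda=2W/p$. Let $g_\ell$ be the maximum of $\phi_\ell(s)-\lambda s$ over $s\in\{0,1,\dots,p\}$, attained at $s_\ell$. The bound on values is immediate.

Form the admissible list containing $\lfloor\mu_n(\ell)\rfloor$ copies of $(\ell,s_\ell)$ for each $\ell$ with $g_\ell>0$. If its cost exceeded $p$, some sublist would have cost in $[p/2,p]$. That sublist would have value greater than $\lambda p/2=W$, which is impossible. So the cost is at most $p$, and $\sum\lfloor\mu_n(\ell)\rfloor g_\ell\le W$. Finally, $\mu_n(\ell)\le2\lfloor\mu_n(\ell)\rfloor$. $\square$

**Lemma 2.2.** *Let $\zeta_1,\dots,\zeta_\ell$ be martingale differences with $\|\zeta_i\|_{(q)}\le1$, and put $C_0=4^{1/2+1/q}e$. Let $\sigma$ be the least positive integer $s$ with $|\sum\zeta_i|\le C_0\phi_\ell(s)$. Then $|e^\sigma|_2\le3$.*

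**Proof.** Rio's inequality [15, Theorem 2.1] states that $|\sum\zeta_i|_r^2\le(r-1)\sum|\zeta_i|_r^2$ for martingale differences and $r\ge2$. Together with the triangle inequality, it gives $|\sum\zeta_i|_r\le\phi_\ell(r)$. Markov's inequality with $r=4s$ yields ${\bf P}(\sigma>s)\le e^{-4s}$. Hence ${\bf E}e^{2\sigma}\le\sum_{s\ge1}e^{2s-4(s-1)}<9$. $\square$

For $T\in\mathbb D$, a *dyadic interval* is an interval of integers $(t,t+\ell]\subset(0,T]$ with $t$ divisible by $\ell$. The next lemma does not use the martingale property.

**Lemma 2.3.** (Decoupling on all scales.) *Let $\xi_1,\dots,\xi_T$ be random elements, $T\in\mathbb D$. There are non-negative integer random variables $R_\ell$, $2\le\ell\le T$, with*
$${\bf E}R_\ell\le8T\beta(\lceil\ell/4\rceil)/\ell \tag{2.3}$$
*and the following property. For every $\ell_0\in\mathbb D$, $\ell_0\le T$, there is a random partition $\Pi=\Pi(\ell_0)$ of $(0,T]$ into dyadic intervals of length at least $\ell_0$ such that:*

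(a) *for $\ell>\ell_0$, at most $R_\ell$ intervals of $\Pi$ have length $\ell$;*

(b) *for every fixed partition $\pi$, and all variables $F_I\ge0$ that are measurable functions of $\xi_I=(\xi_i)_{i\in I}$,*
$${\bf E}\Big[1_{\{\Pi=\pi\}}\prod_{I\in\pi}F_I\Big]\le\prod_{I\in\pi}\big(\sqrt2\,|F_I|_2\big).$$

**Proof.**

**1.** For a dyadic interval $I=(t,t+\ell]$ put $A_I=(\xi_i)_{i\le t-\lceil\ell/2\rceil}$. Let $Q$ be the law of $(A_I,\xi_I)$, and $Q'$ the product of its marginals. The Hahn decomposition gives a set $G_I$ with $Q\le2Q'$ on $G_I$ and $Q\ge2Q'$ on its complement. If $A_I$ is empty, take $G_I$ to be the whole space. Then
$$Q(G_I^c)\le2(Q-Q')(G_I^c)\le2\beta(\lceil\ell/2\rceil).$$
Call $I$ *good* if $(A_I,\xi_I)\in G_I$, and *bad* otherwise. For non-negative measurable $f,g$,
$${\bf E}\big[f(A_I)\,g(\xi_I)1_{\{I\text{ good}\}}\big]\le2\,{\bf E}f(A_I)\,{\bf E}g(\xi_I). \tag{2.4}$$
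Let $R_\ell$ be the number of bad intervals of length at least $\ell/2$. There are at most $4T/\ell$ dyadic intervals of such lengths, which gives (2.3).

**2.** For a dyadic $J=(t,t+\ell]$ with $t>0$ and $\ell\ge2$, put $J^-=(t-\ell/2,t]$. This is again a dyadic interval.

The interval $(0,T]$ is good, so every bad interval has a dyadic parent $J$. For each bad interval, mark $J,J^-,(J^-)^-,\dots$ for as long as these are defined. Mark also all dyadic intervals of length $\ell_0$. Let $\Pi$ consist of the maximal marked intervals.

A bad interval produces at most one mark of each length, and none longer than its parent. This proves (a).

**3.** Every $I\in\Pi$ is good, since otherwise its parent would be marked. Moreover, the interval preceding $I$ in $\Pi$, if there is one, has length at least $\lceil|I|/2\rceil$. This is clear if $|I|=\ell_0$. If $|I|>\ell_0$, then $I^-$ is marked, and so it lies inside the preceding interval.

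Let $I_1,\dots,I_r$ be the intervals of a possible value $\pi$ of $\Pi$, from left to right. By the last paragraph, the variables $F_{I_i}1_{\{I_i\text{ good}\}}$ with $i\le j-2$ are functions of $A_{I_j}$. Repeated use of (2.4) gives
$${\bf E}\prod_{j\text{ odd}}F_{I_j}^21_{\{I_j\text{ good}\}}\le\prod_{j\text{ odd}}2\,{\bf E}F_{I_j}^2,$$
and likewise for even $j$. The Cauchy–Schwarz inequality yields (b). $\square$

**Theorem 2.1.** (Sufficiency.) *Let $v$ be a rate, and let $h$ be an entropy bound such that*
$$\int_0^1h^\alpha(\epsilon)\,d\epsilon<\infty, \tag{2.5}$$
$$\lim_{n\to\infty}n^{-1/2}\int_0^1W_n(h(\epsilon))\,d\epsilon=0. \tag{2.6}$$
*Then every $X$ with $H(X,\cdot)\le h$ belongs to ${\rm CLT}(q,v)$.*

**Proof.**

**0.** After rescaling the $\xi_i$, the first inequality in (1.1) holds with constant 1. Fix $n$ and take $T\in\mathbb D\cap[n,2n)$. Replace $\xi_i$ by $0$ for $i>n$. This preserves all the assumptions.

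For $k\ge0$, let $t_k(x)$ be a point nearest to $x$ in a $2^{-k}$-net of least cardinality. The pairs $(t_k(x),t_{k-1}(x))$ are the *links of level* $k\ge1$. Put $p_k=\lceil h(2^{-k})\rceil+k$. There are at most $e^{2p_k}$ links of level $k$, each of length at most $3\cdot2^{-k}$.

Let $\ell_k$ be the least element of $\mathbb D$ that is at least $T/p_k$, and put $r_k=T/\ell_k$. Then
$$\tfrac12\min(T,p_k)\le r_k\le p_k.$$
The partition $\Pi_k=\Pi(\ell_k)$ of Lemma 2.3 has at most $r_k$ intervals and at most $2^{r_k}$ possible values.

**1.** For a link $(x,y)$ of level $k$ put $\zeta_i=2^k(\xi_i(x)-\xi_i(y))/3$. Let $\sigma_I$ be the variable of Lemma 2.2 for $(\zeta_i)_{i\in I}$. Apply Lemma 2.3(b) with $F_I=e^{\sigma_I}$ and sum over $\pi$:
$${\bf E}\exp\sum_{I\in\Pi_k}\sigma_I\le(6\sqrt2)^{r_k}\le e^{3p_k}.$$
Fix $k_0$. By Markov's inequality, outside an event of probability at most $\sum_{k>k_0}e^{-p_k}\le e^{-k_0}$, all links of all levels $k>k_0$ satisfy
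$$\Big|\sum_{i\le n}\zeta_i\Big|\le C_0\sum_{I\in\Pi_k}\phi_{|I|}(\sigma_I),\qquad\sum_{I\in\Pi_k}\sigma_I\le6p_k. \tag{2.7}$$

**2.** By Lemma 2.1(a), the intervals of length $\ell_k$ contribute to $\sum_I\phi_{|I|}(\sigma_I)$ at most
$$r_k^{-\gamma}\phi_T(6p_k)\le C\sqrt T\min(T,p_k)^{1/2-\gamma}p_k^{1/q}\le C\sqrt n\,p_k^\alpha.$$

**3.** Call the other intervals of $\Pi_k$ *long*. By (2.3),
$${\bf E}R_\ell\le16Kn\,v(\lceil\ell/4\rceil)/\ell. \tag{2.8}$$
Fix $\Lambda\in\mathbb D$. Since $\mu_n(2M_n)<1$,
$$\sum_{\ell\ge8\Lambda M_n}{\bf E}R_\ell\le8K\mu_n(2\Lambda M_n)\le8K/\Lambda.$$
So, outside an event of probability at most $8K/\Lambda$, no $\Pi_k$ has a long interval of length greater than $4\Lambda M_n$.

Put $\ell^\flat=\min(M_n,\lceil\ell/4\rceil)$. For $\ell\le4\Lambda M_n$ we have $\phi_\ell\le4\Lambda\phi_{\ell^\flat}$. For $m\in\mathbb D$, $m\le M_n$, put $R'_m=\sum_{\ell:\,\ell^\flat=m}R_\ell$. Then ${\bf E}R'_m\le32K\mu_n(m)$ by (2.8).

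Apply Lemma 2.1(d), with $p=6p_k$, to the entries $(|I|^\flat,\sigma_I)$ of the long intervals. These intervals contribute at most $4\Lambda Z_k$, where
$$Z_k=2W_n(6p_k)+\sum_mR'_mg_m,\qquad{\bf E}Z_k\le CW_n(p_k).$$
The variable $Z_k$ is the same for all links of level $k$.

**4.** Sum along the chain and use the continuity of $\eta_n$. Outside the two exceptional events,
$$\Delta_{n,k_0}:=\sup_x|\eta_n(x)-\eta_n(t_{k_0}(x))|\le C\sum_{k>k_0}2^{-k}p_k^\alpha+\frac{C\Lambda}{\sqrt n}\sum_{k\ge1}2^{-k}Z_k.$$
By (2.5), the first term tends to $0$ as $k_0\to\infty$. Since $p_k\le3\max(h(2^{-k}),k)$, Lemma 2.1(b), (c) and (2.6) give
$${\bf E}\sum_k2^{-k}Z_k\le C\int_0^1W_n(h)\,d\epsilon+C\sqrt{M_n}=o(\sqrt n).$$
As $\Lambda$ is arbitrary, $\lim_{k_0}\limsup_n{\bf P}(\Delta_{n,k_0}>z)=0$ for every $z>0$.

The map $t_{k_0}$ has finitely many level sets. Choose $\delta>0$ smaller than the distance between any two of their closures that are disjoint. If $d(x,y)<\delta$, the closures of the level sets of $x$ and $y$ meet, and so $|\eta_n(x)-\eta_n(y)|\le4\Delta_{n,k_0}$. Thus $(\eta_n)$ is asymptotically equicontinuous in probability. By orthogonality, $\sup_n|\eta_n(x)|_2<\infty$ for every $x$. Tightness follows. $\square$

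## 3. Necessity. Exact powers of the entropy.

The dependent counterexamples all come from one construction. Let $U$ be a disjoint union of finite sets $U_k$, $k\ge1$, and let $f_u\in C(X)$ for $u\in U$. Assume that, for each $k$, the functions $f_u$ with $u\in U_k$ have disjoint supports and satisfy $|f_u|\le w_k$. Assume also that
$$\sum_u|f_u(x)-f_u(y)|\le2d(x,y),\qquad\sum_kw_k(1+\ln|U_k|)^{1/q}<\infty. \tag{3.1}$$

Take three independent i.i.d. families, with $t,i\in\mathbb Z$ and $u\in U$:

- lengths $\tau_t\in\mathbb D$, with ${\bf E}\tau<\infty$ and ${\bf P}(\tau=1)>0$;
- amplitudes $Y_{t,u}\ge0$, with ${\bf P}(Y>y)=e^{-y^q}$;
- symmetric signs $\omega_{i,u}$.

Define
$$\nu(i)=\min\{t\le i:\ t+\tau_t>i\},\qquad\xi_i=\sum_u\omega_{i,u}Y_{\nu(i),u}f_u. \tag{3.2}$$
The minimum exists almost surely by the Borel–Cantelli lemma. The series converges uniformly almost surely by (3.1), because ${\bf E}\max_{u\in U_k}Y_{t,u}\le C(1+\ln|U_k|)^{1/q}$.

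Let $N_n(\ell)$ be the number of $t\in[1,n]$ with $\nu(t)=t$ and $\tau_t=\ell$. Define $W_n^\tau(p)$ as in (2.1), but using only lengths $\ell\le M_n$, each at most $N_n(\ell)$ times. Put
$$c_0=\prod_{j\ge1}{\bf P}(\tau\le j)>0,\qquad S_{n,u}=\sum_{i=1}^{2n}\omega_{i,u}Y_{\nu(i),u}.$$

**Lemma 3.1.**

(a) *The sequence (3.2) is a strictly stationary sequence of square integrable martingale differences. It satisfies the first inequality in (1.1), and $\beta(m)\le2\,{\bf E}(\tau-m)_+$.*

(b) *If $\ell\le M_n$ and ${\bf P}(\tau=\ell)\ge v(\ell)/(4\ell)$, then ${\bf P}\big(N_n(\ell)\ge c_0\mu_n(\ell)/8\big)\ge c_0^2/20$.*

(c) *Given $(\tau_t)$, the variables $S_{n,u}$, $u\in U$, are i.i.d. and symmetric, and*
$${\bf P}\big(S_{n,u}\ge W_n^\tau(p)/3\ \big|\ (\tau_t)\big)\ge e^{-5p},\qquad p\ge1.$$

**Proof.** (a) The signs at time $i$ are independent of all the other variables, which gives the martingale property. The increment bound follows from (3.1) and $\|Y\|_{(q)}<\infty$.

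For $i\ge m$ define $\xi'_i$ by (3.2), with the minimum restricted to $t\ge1$. The sequence $(\xi'_i)_{i\ge m}$ is independent of $(\xi_i)_{i\le0}$. It equals $(\xi_i)_{i\ge m}$ unless $t+\tau_t>m$ for some $t\le0$. That event has probability at most $\sum_{j\ge0}{\bf P}(\tau>m+j)={\bf E}(\tau-m)_+$. Replacing $\xi$ by $\xi'$ changes both the joint law and the product law by at most this amount.

(b) The event $\{\nu(t)=t\}$ has probability $c_0$ and is independent of $\tau_t$. Put $\lambda=n{\bf P}(\tau=\ell)\ge\mu_n(\ell)/4\ge1/4$. Then ${\bf E}N_n(\ell)=c_0\lambda$. Comparison with a binomial variable gives ${\bf E}N_n(\ell)^2\le\lambda+\lambda^2\le5\lambda^2$. Apply the Paley–Zygmund inequality.

(c) If $\nu(t)=t$, then $\nu=t$ on the whole *run* $[t,t+\tau_t)$. So the runs counted by the numbers $N_n(\ell)$, $\ell\le M_n$, are disjoint, lie in $[1,2n]$ and carry independent amplitudes. Assign a separate run of length $\ell$ to each entry $(\ell,s)$ of a list attaining $W_n^\tau(p)$.

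Split this run into $s'=\min(\ell,s)$ parts, each of size at least $\ell/(2s')$. By the Paley–Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32$. The amplitude exceeds $s^{1/q}$ with probability $e^{-s}$. So the run contributes at least $\phi_\ell(s)/3$ with probability at least $(3/(32e))^s$.

These events are independent for different runs. Given them, the rest of $S_{n,u}$ is symmetric. Finally, $\frac12(3/(32e))^p\ge e^{-5p}$. $\square$

**Theorem 3.1.** (Necessity.) *Let $v$ be a rate, and let $h$ be an entropy bound that violates (2.5) or (2.6). Then there are a compact space $X$ with $H(X,\cdot)\le h$ and a strictly stationary sequence in $\mathcal M(X,q,v)$ for which $(\eta_n)$ is not tight.*

**Proof.**

**0.** *The space.* By Lemma 2.1(c), $h$ is unbounded. For $k\ge1$, let $a_k>0$ be the Lebesgue measure of $\{h\ge2^{k+4}\}$, and put $w_k=a_k-a_{k+1}$. Then $a_k\downarrow0$, and (2.5) is equivalent to $\sum w_k2^{k\alpha}<\infty$. By Lemma 2.1(b),
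$$\int_0^1W_n(h)\,d\epsilon\le W_n(32)+C\sum_kw_kW_n(2^k). \tag{3.3}$$

Let $X=\prod_{k\ge1}\{1,\dots,B_k\}$ with $B_k=\lceil e^{6\cdot2^k}\rceil$. Put $d(x,y)=a_k$ if $k$ is the first index with $x_k\ne y_k$. This is a compact ultrametric space. If $a_{k+1}\le\epsilon<a_k$, then
$$H(X,\epsilon)\le\sum_{i\le k}\ln B_i\le2^{k+4}\le h(\epsilon).$$
If $\epsilon\ge a_1$, the entropy is zero.

Let $U_k$ be the set of words of length $k$, and let $x|k\in U_k$ be the beginning of $x$. For $u\in U_k$ put $f_u(x)=w_k1_{\{x|k=u\}}$. The first condition in (3.1) holds with equality.

**1.** *Extreme branches.* Let $S_u$, $u\in U$, be independent and symmetric, with ${\bf P}(S_u\ge z_k)\ge e^{-5\cdot2^k}$ for $u\in U_k$. Fix $k_0\ge0$. With probability at least $1/2$ there are $x,y$ such that
$$d(x,y)\le a_{k_0+1},\qquad S_{x|k}\ge z_k\ \text{ and }\ S_{y|k}\le-z_k\ \text{ for all }k>k_0. \tag{3.4}$$
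To find $x$, start from a fixed word of length $k_0$ and always pass to the child with the largest $S_u$. The step to level $k$ fails with probability at most $\exp(-e^{2^k})$, and these numbers sum to less than $1/4$. To find $y$, start from the same word and use the smallest $S_u$.

In steps 2–4 we assume that (2.5) holds and (2.6) fails. Then the second condition in (3.1) also holds.

**2.** *The law of $\tau$.* By (3.3) and Lemma 2.1(c), there is an infinite set $\mathcal N$ such that
$$\sum_kw_kW_n(2^k)\ge c\sqrt n,\qquad n\in\mathcal N. \tag{3.5}$$
Divide $\mathbb D$ into the finite *groups* $\{\ell:2^{-i-1}<v(\ell)\le2^{-i}\}$, $i\ge0$. After thinning $\mathcal N$, the numbers $M_n$, $n\in\mathcal N$, lie in different groups. Let $\mathcal L$ consist of these numbers and of the largest elements of the non-empty groups.

Put ${\bf P}(\tau=\ell)=v(\ell)/(4\ell)$ for $\ell\in\mathcal L\setminus\{1\}$. Put the remaining mass, which is at least $3/4$, at 1. Since $\mathcal L$ meets each group at most twice,
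$${\bf E}(\tau-m)_+\le\frac14\sum_{\ell\in\mathcal L,\ \ell>m}v(\ell)\le2v(m).$$
So the sequence (3.2) belongs to $\mathcal M(X,q,v)$.

**3.** *The lengths in $\mathcal L$ suffice.* Let $W'_n$ be the maximum (2.1) with the lengths restricted to $\mathcal L$. We claim that
$$W_n(p)\le CW'_n(p),\qquad n\in\mathcal N. \tag{3.6}$$
For $\ell\le M_n$, let $\ell'$ be the largest element of the group of $\ell$ that does not exceed $M_n$. Then $\ell'\in\mathcal L$. With $r=\ell'/\ell$,
$$\mu_n(\ell)\le2r\mu_n(\ell')\le4r\lfloor\mu_n(\ell')\rfloor.$$

Take an admissible list of cost at most $p$, and consider the entries with a fixed ratio $r$. Divide those of length $\ell$ into at most $4\lfloor\mu_n(\ell')\rfloor$ packets of at most $r$ entries. Replace each packet by one entry of length $\ell'=r\ell$ and the same cost. By Lemma 2.1(a), the value of the packet is at most $r^{-\gamma}$ times that of the new entry.

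The new entries can be split into four admissible lists. Hence the entries with ratio $r$ have total value at most $4r^{-\gamma}W'_n(p)$. Summing over $r\in\mathbb D$ gives (3.6).

**4.** *Failure of tightness.* Fix $k_0$. For each $k>k_0$ choose a list attaining $W'_n(2^k)$, and let $A_{k,\ell}$ be the value of its entries of length $\ell$. Put
$$A_\ell=\sum_{k>k_0}w_kA_{k,\ell},\qquad A=\sum_\ell A_\ell.$$
By (2.5), (3.5), (3.6) and Lemma 2.1(c), we have $c\sqrt n\le A<\infty$ for all large $n\in\mathcal N$. Here $c$ does not depend on $k_0$.

Let $\chi_\ell$ be the indicator of the event in Lemma 3.1(b). In each list keep the $N_n(\ell)$ most valuable entries of length $\ell$, or all of them if there are fewer. This shows that
$$\sum_{k>k_0}w_kW_n^\tau(2^k)\ge\frac{c_0}8\sum_\ell\chi_\ell A_\ell.$$
The variable $A^{-1}\sum\chi_\ell A_\ell$ lies in $[0,1]$ and has mean at least $c_0^2/20$. It is therefore at least $c_0^2/40$ with probability at least $c_0^2/40$.

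By Lemma 3.1(c) we may apply (3.4) conditionally on $(\tau_t)$, with $S_u=S_{n,u}$ and $z_k=W_n^\tau(2^k)/3$. For all large $n\in\mathcal N$ we obtain
$${\bf P}\Big(\sup_{d(x,y)\le a_{k_0+1}}|\eta_{2n}(x)-\eta_{2n}(y)|\ge c\Big)\ge\frac{c_0^2}{80},$$
with $c$ independent of $k_0$. So $(\eta_n)$ is not tight.

**5.** *The case where (2.5) fails.* Here independent summands suffice; examples of this kind are classical, cf. [8]. Choose $r_1<r_2<\dots$ with $\sum_{k\le r_j}w_k2^{k\alpha}\ge2^j$. Let $\xi_i$ be independent copies of the continuous field
$$\xi=\sum_{k\le D}\ \sum_{u\in U_k}\omega_{0,u}Y_{0,u}f_u,$$
where $D$ is independent of the other variables and ${\bf P}(D=r_j)=2^{-j}$. This sequence belongs to $\mathcal M(X,q,v)$.

Tightness would give the CLT in $C(X)$. The CLT implies that ${\bf E}\|\xi\|_\infty<\infty$, and that the Gaussian limit $G$ satisfies ${\bf E}\|G\|_\infty<\infty$ [11, Section 10.1].

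If $q\le2$, use (3.4) with $k_0=0$ and $z_k=2^{k/q}$. It gives ${\bf E}(\|\xi\|_\infty\mid D=r_j)\ge2^{j-1}$, so ${\bf E}\|\xi\|_\infty=\infty$.

If $q>2$, note that $G$ has the finite-dimensional laws of
$$|Y|_2\sum_k\sqrt{{\bf P}(D\ge k)}\sum_{u\in U_k}g_uf_u,$$
with independent standard normal $g_u$. By (3.4) with $k_0=0$ and $z_k=2^{k/2}$, the part with $k\le r_j$ has expected norm at least $c2^{j/2}$. That norm is a maximum over a fixed finite set of points. Jensen's inequality gives ${\bf E}\|G\|_\infty\ge c2^{j/2}$ for every $j$, a contradiction. $\square$

We now evaluate the criterion.

**Example 3.1.** Let $q<2$, let $v$ be any rate, and assume (2.5). Then (2.6) is equivalent to
$$J(\ell):=\sqrt{v(\ell)}\int_0^1\sqrt{\min(\ell,h)}\;h^{1/q}\,d\epsilon\to0,\qquad\ell\to\infty.$$

Indeed, put $a=(1-1/q)_+<1/2$. By (2.2), the entries of length $\ell$ contribute at most $\mu_n(\ell)^a\phi_\ell(p)$ to $W_n(p)$. Since $\mu_n(\ell)\ge M_n/\ell$,
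$$n^{-1/2}\int_0^1W_n(h)\,d\epsilon\le\sum_{\ell\le M_n}(\ell/M_n)^{1/2-a}J(\ell).$$
Conversely, for $n=\lceil\ell/v(\ell)\rceil$, the single entry $(\ell,\lfloor p\rfloor)$ shows that the left side is at least $cJ(\ell)$.

**Theorem 3.2.** (Slow power rates.) *Let $v(m)=m^{-b}$ with $0<b<\min(1,2/q)$, and put $\kappa=1/2+1/q-b/2$. For every compact metric space $X$ as in* **A**,
$$X\in{\rm CLT}(q,v)\quad\Longleftrightarrow\quad\lim_{\epsilon\to0}\epsilon\,H^\kappa(X,\epsilon)=0.$$

**Proof.** Note that $\kappa>\alpha$.

**1.** *A bound for $W_n$.* Put $M=n^{1/(1+b)}$, so that $\mu_n(\ell)=(M/\ell)^{1+b}$. For $\theta\in[0,1/2]$ we have $\phi_\ell(s)\le\ell^{1-\theta}s^{\theta+1/q}$. By (2.2), the entries of length $\ell\le M$ contribute to $W_n(p)$ at most
$$M^{1-\theta}p^{\theta+1/q}(\ell/M)^{\psi(\theta)},\qquad\psi(\theta)=1-\theta-(1+b)(1-\theta-1/q)_+.$$
At $\theta_0=(1-b)/2\in(0,1/2)$ we have $\psi(\theta_0)=(1+b)\big(\tfrac12-(1-\kappa)_+\big)>0$. Take $\theta=\theta_0\pm\delta$ with a small $\delta\in(0,\kappa)$, and sum over $\ell$:
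$$n^{-1/2}W_n(p)\le Cp^\kappa\min(p/M,\ M/p)^\delta. \tag{3.7}$$

**2.** *Sufficiency.* Put $h=\max(1,H)$. Since $h^\alpha\le C\epsilon^{-\alpha/\kappa}$, condition (2.5) holds.

Given $z>0$, choose $\epsilon_0$ such that $h(\epsilon)\le(z/\epsilon)^{1/\kappa}$ for $\epsilon\le\epsilon_0$. The right side of (3.7) increases in $p$. The substitution $t=(z/\epsilon)^{1/\kappa}/M$ therefore gives
$$n^{-1/2}\int_0^{\epsilon_0}W_n(h)\,d\epsilon\le Cz\int_0^\infty\min(t,1/t)^\delta\,\frac{dt}t\le Cz.$$
The integral of $W_n(h)$ over $[\epsilon_0,1]$ is $o(\sqrt n)$ by Lemma 2.1(c). So (2.6) holds, and Theorem 2.1 applies.

**3.** *Separated sets.* Suppose now that $H(X,\epsilon)>2(z/\epsilon)^{1/\kappa}$ for some $z>0$ and arbitrarily small $\epsilon$. A maximal set with pairwise distances greater than $\epsilon$ has at least $e^{H(X,\epsilon)}$ points.

For each $j$, cover $X$ by finitely many balls of radius $1/j$. For a suitable $\epsilon_j\le2^{-j}$, one of these balls contains at least $e^{h_j}+2$ points with pairwise distances greater than $\epsilon_j$, where $h_j=(z/\epsilon_j)^{1/\kappa}$. Along a subsequence, these balls shrink to a point $x_*$.

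At most one of the chosen points is within $\epsilon_j/2$ of $x_*$. Let $U_j$ consist of $\lceil e^{h_j}\rceil$ of the others, and put
$$f_u(x)=(\epsilon_j/4-d(x,u))_+,\qquad u\in U_j.$$
For each $j$ the supports are disjoint and lie at distance at least $\epsilon_j/4$ from $x_*$. They shrink to $x_*$ as $j\to\infty$. So along a further subsequence all the supports are disjoint. Both conditions in (3.1) then hold, the second because $\kappa>1/q$.

**4.** *Necessity.* Use (3.2) with ${\bf P}(\tau=\ell)=\ell^{-1-b}/4$ for $\ell\in\mathbb D\setminus\{1\}$, and the remaining mass at 1. By Lemma 3.1(a), the sequence belongs to $\mathcal M(X,q,v)$.

For large $j$ choose $\ell\in(h_j/10,\,h_j/5]$ and $n=\lceil\ell^{1+b}\rceil$. By Lemma 3.1(b), with probability at least $c_0^2/20$ we have $N_n(\ell)\ge1$, and hence $W_n^\tau(\ell)\ge\ell^{1+1/q}$. By Lemma 3.1(c), with conditional probability at least $1-1/e$ some $u\in U_j$ then satisfies
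$$\eta_{2n}(u)\ge\frac{\epsilon_j\,\ell^{1+1/q}}{12\sqrt{2n}}\ge c\,\epsilon_jh_j^\kappa=cz.$$
But $\eta_{2n}(x_*)=0$, and $U_j$ shrinks to $x_*$. So $(\eta_n)$ is not tight. $\square$

By (3.7), at a given $n$ the dependence mainly affects entropies close to $n^{1/(1+b)}$. This is why the criterion of Theorem 3.2 contains no integral.

**Theorem 3.3.** (Threshold for the condition of the independent case.) *For a rate $v$ the following are equivalent:*

(i) *every $X$ with $\int_0^1H^\alpha(X,\epsilon)\,d\epsilon<\infty$ belongs to ${\rm CLT}(q,v)$;*

(ii) *$v(m)=O(m^{-1})$ if $q<2$; $\ \sum_mv(m)<\infty$ if $q=2$; $\ v(m)=O(m^{-2/q})$ if $q>2$.*

**Proof.**

**1.** By Theorems 2.1 and 3.1, (i) means that (2.5) implies (2.6). We show that this is equivalent to
$$W_n(p)\le C\sqrt n\,p^\alpha\qquad\text{for all }n,\ p\ge1. \tag{3.8}$$
If (3.8) holds, use Lemma 2.1(c) and dominated convergence.

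If it fails, there are $n_j,p_j$ with $W_{n_j}(p_j)\ge2^j\sqrt{n_j}\,p_j^\alpha$, and $n_j\to\infty$ by Lemma 2.1(c). Define $h$ by
$$h^\alpha=1+\sum_jp_j^\alpha\,1_{(0,\,2^{-j}p_j^{-\alpha}]}.$$
Then (2.5) holds, while $\int_0^1W_{n_j}(h)\,d\epsilon\ge\sqrt{n_j}$.

**2.** Let $q\ne2$. Apply (3.8) to the single entry $(\ell,\ell)$, with $n=\lceil\ell/v(\ell)\rceil$. This gives $v(\ell)\le C\ell^{-2\gamma}$, which is (ii).

For $q<2$ the converse follows from Example 3.1 by dominated convergence.

For $q>2$, assume $v(m)\le C_1m^{-2/q}$. Use Lemma 2.1(a) with $k=C_1n\ell^{-1-2/q}$, and put $y_\ell=C_1n\ell^{-2/q}/p$. This gives
$$W_n(p)\le\sqrt{C_1np}\ \sum_\ell\min\big(y_\ell^{-1/q},\ y_\ell^{1/2-1/q}\big)\le C\sqrt{np},$$
because the $y_\ell$ form a geometric progression.

**3.** Let $q=2$. Then $\phi_\ell(s)\le\ell\sqrt s$, with equality for $s\ge\ell$. Put
$$V_n=\sum_{\ell\le M_n}\lfloor\mu_n(\ell)\rfloor\,\ell^2\asymp n\sum_{\ell\le M_n}\ell\,v(\ell).$$
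We have
$$W_n(p)\le\sqrt{pV_n}\ \text{ for all }p,\qquad W_n(p)\ge\sqrt{pV_n/2}\ \text{ for }p\ge V_n. \tag{3.9}$$
The first bound is the Cauchy–Schwarz inequality. For the second, use each length $\lfloor\mu_n(\ell)\rfloor$ times, with $s=\lfloor p/V_n\rfloor\ell^2$. So (3.8) holds exactly when $\sum_{\ell\in\mathbb D}\ell\,v(\ell)<\infty$, that is, when $\sum_mv(m)<\infty$. $\square$

**Example 3.2.** Let $q=2$ and $v(m)=1/m$. Then $M_n\asymp\sqrt n$ and $V_n\asymp n\ln n$. By Lemma 2.1(c), $W_n(n^{1/8})=o(\sqrt n)$. So (3.9) gives, for large $n$,
$$c\sqrt{\ln n}\int_{\{h\ge n^2\}}\sqrt h\,d\epsilon\ \le\ n^{-1/2}\int_0^1W_n(h)\,d\epsilon\ \le\ o(1)+C\sqrt{\ln n}\int_{\{h\ge n^{1/8}\}}\sqrt h\,d\epsilon.$$
This proves the last line of the table in Section 1. If $h\asymp\epsilon^{-2}\ln^{-a}(e/\epsilon)$, the exact condition is $a>2$ for independent summands and $a>3$ for the class $\mathcal M(X,2,v)$.

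**Corollary 3.1.** *Let $v(m)=m^{-b}$ with $b>0$, let $\lambda>0$, and put*
$$\kappa=\max\Big(\frac12,\ \frac1q,\ \frac12+\frac1q-\frac b2\Big).$$
*If $(q,b)\ne(2,1)$, the condition $\int_0^1H^\lambda(X,\epsilon)\,d\epsilon<\infty$ implies $X\in{\rm CLT}(q,v)$ for all $X$ exactly when $\lambda\ge\kappa$. If $(q,b)=(2,1)$, it does so exactly when $\lambda>\kappa=1/2$.*

**Proof.** Sufficiency follows from Theorems 3.2 and 3.3 and Example 3.2. That example also excludes $\lambda=1/2$ when $(q,b)=(2,1)$.

For $\lambda<\kappa$ take $h(\epsilon)=\epsilon^{-1/\kappa}$, so that $h^\lambda$ is integrable. If $\kappa=\alpha$, then (2.5) fails. If $\kappa>\alpha$, then for $n=\lceil\ell^{1+b}\rceil$,
$$\int_0^1W_n(h)\,d\epsilon\ge\ell^{-\kappa}\phi_\ell(\ell)=\ell^{(1+b)/2},$$
and (2.6) fails. In both cases Theorem 3.1 applies. $\square$

**Remark 3.1.** Suppose that (2.5) holds in Theorem 3.1. Then independent copies of the field $\xi_1$ constructed there satisfy the CLT, by Theorem 3.3 with $v(m)=m^{-2}$. So the Gaussian limit is continuous and the finite-dimensional laws converge to it, as is assumed in [16]. The failure of tightness is due to dependence alone.

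## 4. Concluding remarks.

**A.** Absolute regularity cannot be replaced by $\rho$-mixing, and hence not by strong mixing, even at a geometric rate.

Suppose that $\limsup_{\epsilon\to0}\epsilon H^{1/2+1/q}(X,\epsilon)>0$. Repeat step 3 of the proof of Theorem 3.2 with $\kappa=1/2+1/q$. In (3.2), let the amplitudes for different $u$ be independent stationary Markov chains. At each step a chain keeps its value with probability $1/2$, and is otherwise redrawn from the law of $Y$.

Each chain, together with its signs, has maximal correlation coefficients $\rho(m)\le2^{-m}$. By the Csáki–Fischer theorem, the coefficient of a family of independent sequences is the supremum of their coefficients [3, Section 5]. So $(\xi_i)$ satisfies the same bound.

Take $\ell\in(h_j/10,\,h_j/5]$. With probability at least $(4e)^{-\ell}\ge e^{-h_j}$, a given $u\in U_j$ has amplitude at least $\ell^{1/q}$ and positive signs at all times $1,\dots,\ell$. Hence $\max_{u\in U_j}\eta_\ell(u)\ge cz$ with probability at least $1-1/e$, and tightness fails. Thus geometric $\rho$-mixing does not allow any lower power in (1.2).

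**B.** For a general rate, our necessity theorem concerns the class of all spaces with a given entropy bound. A criterion for each individual space is proved only in the range of Theorem 3.2. For other rates such a criterion would presumably involve majorizing measures. We also have not treated increments with only finitely many moments.
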